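# Entangled Policies for Mean-Field Markov Decision Processes with a Balancing Cost: Exponents, Sharp Constants, and Limiting Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much shared entanglement helps $N$ classical Markov agents to balance a scalar resource when $N$ is large. The agents have finite state and action spaces and a continuous, strictly positive mean-field transition kernel. They share information with a one-step delay, and their discounted cost penalizes the square of the total imbalance. The answer depends on the number $m$ of moments of a zero-mean individual contribution that can be made independent of the agent's state. If $2\le m<\infty$, the optimal mean-square imbalance has order $N$ for classical policies. With entanglement it is asymptotic to a positive multiple of $N^{1/(k+1)}$, where $k=\lfloor m/2\rfloor$. The coefficient solves a Bellman equation whose one-stage cost is built from Jacobi coefficients and from the least ground-state energy of $-d^2/ds^2+q(s)^2$ over real monic polynomials $q$ of degree $k$. More generally, we find the limits of the quantum and classical values for every penalty weight $N^{-\kappa}$ with $0<\kappa<1$. The lower bounds hold in all local dimensions and follow from an asymptotically sharp operator inequality.

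## 1. Introduction

This paper studies quantum policies for a large population of classical Markov decision processes (MDPs). Our aim is to find the exact asymptotic benefit of such policies when the population has to keep one aggregate quantity, such as total power consumption, close to a target.

Saldi, Sanjari, and Yüksel [1] lift a classical MDP to a deterministic MDP on probability measures (a d-MDP), and then pass to density operators and quantum channels. They introduce *classical-state-preserving closed-loop policies* and show that these are parametrized by vectors $\phi_{x,a}$ with $\sum_a\|\phi_{x,a}\|^2=1$. They close with two research directions. The first asks how such policies can improve the optimal cost of a classical MDP, and relates this to Bell inequalities in multi-agent problems. The second asks for a mean-field theory. We address the first question in a mean-field model with classical dynamics.

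A centralized controller gains nothing, because a classical plant only sees the stochastic kernel $\|\phi_{x,a}\|^2$. The situation changes when each agent must act before learning the current states of the others. Suppose that each of $N$ agents receives a private fair bit and adds to it a number from $\{0,2,\dots,2k\}$. The team wants the total to be $N(k+\frac12)$. The least classical mean-square error is $N/4$. We prove that the least error with entanglement is asymptotic to
$$
\omega_k\left[\binom{2k+1}{k}\frac{(k+1)^2}{4^{k+1}}\,N\right]^{1/(k+1)},\tag{1.1}
$$
where $\omega_k$ is the spectral constant in (2.3). For $k=1$ this is $\sqrt{3N}/2$.

Quantum advantage in static teams is studied in [2, 3]. Anantharam [4] gives a dynamic two-agent example with a strictly positive kernel, in which the advantage persists against classical agents that share their past. He asks which dynamic models have such an advantage. Applications to load balancing appear in [5, 6]. Classical mean-field limits of MDPs and teams are developed in, for example, [7, 8].

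The closest earlier results concern permutation-invariant two-body Bell inequalities. Tura et al. [9] found violations of order $N$ with qubits, and Chen, Hu, and Tura [10] compute large-$N$ values with many settings. Fadel and Tura [11] approximate such a Bell operator by a harmonic oscillator with a spin-squeezed ground state and a zero-point energy of order $\sqrt N$. Our construction for $k=1$ uses this mechanism. We go beyond these works by treating every order $k$, proving sharp converses in arbitrary local dimension, and identifying the resulting dynamic programs.

Entanglement has also been used for distributed summation [12], where a receiver decodes parities of messages. Our model has no decoder, since the contributions simply add. Making finitely many moments independent of an input is the idea behind nonsubtractive dither [13]. The constant $\omega_2$ is known from Montgomery's study of vanishing magnetic fields [14].

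### 1.1. Contributions

All control results concern the finite, discounted model of Section 2, with a scalar imbalance, a continuous and strictly positive kernel, and one-step delayed sharing.

- In Section 3, we prove an uncertainty inequality for sums of randomly selected observables (Theorem 3.1). It holds in every dimension, and its constant is optimal. We use it, together with a matching construction, to solve the one-stage problem asymptotically.
- In Section 4, we find the limit of the optimal quantum value for each penalty weight $N^{-\kappa}$, $0<\kappa<1$ (Theorem 4.1). The limit is either infinite or the value of an explicit d-MDP, which changes only at $\kappa=\frac12,\frac13,\frac14,\dots$. The classical limit does not depend on $\kappa$ (Theorem 4.2).
- We deduce the growth rate of the optimal imbalance whenever each state admits a zero-mean randomized contribution (Corollary 4.3). Classically, it is of order $N$ or bounded. With entanglement, every order $N^{1/2},N^{1/3},\dots$ also occurs, and no other does.

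## 2. Mean-Field Markov Decision Processes with Quantum Policies

### 2.1. The $N$-Agent Model

Let $\mathsf X$ and $\mathsf A$ be finite sets and put $\mathsf Z=\mathsf X\times\mathsf A$. The model consists of

- a transition kernel $p(x|z,\nu)$, which is **strictly positive and continuous** in $\nu\in\mathcal P(\mathsf Z)$;
- a continuous cost $c:\mathcal P(\mathsf Z)\to\mathbb R$;
- a contribution function $\theta:\mathsf Z\to\mathbb R$;
- a discount factor $\beta\in(0,1)$ and a penalty weight $\lambda_N>0$.

We write $p_{z,\nu}=p(\cdot|z,\nu)$, and $\nu[\mathbf z]$ for the empirical measure of a profile $\mathbf z\in\mathsf Z^N$. In proofs we rescale so that $|\theta|\le1$.

An initial profile $\mathbf z_{-1}=\mathbf z$ is given. At time $t\ge0$, the states $x_t^i\sim p(\cdot|z_{t-1}^i,\nu[\mathbf z_{t-1}])$ are drawn independently given the entire past. Agent $i$ knows $x_t^i$ and the public history $(\mathbf z_{-1},\dots,\mathbf z_{t-1})$, and chooses an action $a_t^i$. With $z_t^i=(x_t^i,a_t^i)$, the cost is
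$$
\mathbb E\sum_{t=0}^\infty\beta^t\Big[c(\nu[\mathbf z_t])+\lambda_NS_t^2\Big],\qquad S_t=\sum_{i=1}^N\theta(z_t^i).\tag{2.1}
$$

### 2.2. Classes of Policies

**Definition 2.1.** A *quantum rule* consists of Hilbert spaces $\mathcal H_1,\dots,\mathcal H_N$, a unit vector $\psi\in\bigotimes_i\mathcal H_i$, and a POVM $\{M^i_{a|x}\}_{a\in\mathsf A}$ on $\mathcal H_i$ for each $i$ and $x$. It selects actions with probabilities
$$
\mathbb P(\mathbf a|\mathbf x)=\Big\langle\psi,\bigotimes_iM^i_{a^i|x^i}\,\psi\Big\rangle .
$$
A *classical rule* is a mixture of deterministic rules $a^i=f_i(x^i)$. A quantum (classical) *policy* assigns a quantum (classical) rule to each public history.

By Naimark dilation, the measurements may be taken projective. The vectors $\phi_{\mathbf x,\mathbf a}=\bigotimes_iM^i_{a^i|x^i}\psi$ then define a classical-state-preserving channel in the sense of [1, Section 5.2]. Mixed states and memory carried between stages are also covered. Indeed, given the public history, the registers are in a state that is independent of the fresh states $\mathbf x_t$, and this state can be purified.

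Let $V_N^{\rm q}(\mathbf z)$ and $V_N^{\rm c}(\mathbf z)$ be the infima of (2.1) over the two classes. Each is the value of an MDP with finite state space $\mathsf Z^N$ whose actions are rules. Hence each is the fixed point of the $\beta$-contraction
$$
\mathrm L_Nf(\mathbf z)=\inf_{\text{rules}}\mathbb E\big[c(\nu[\mathbf z_0])+\lambda_NS_0^2+\beta f(\mathbf z_0)\,\big|\,\mathbf z_{-1}=\mathbf z\big],
$$
with the infimum taken over the corresponding class.

### 2.3. Matched Kernels

For a stochastic kernel $\pi$ from $\mathsf X$ to $\mathsf A$, let $\mu_x$ be the law of $\theta(x,a)$ when $a\sim\pi(\cdot|x)$.

**Definition 2.2.** For $1\le n\le\infty$, the kernel $\pi$ is *$n$-matched* if the moments of $\mu_x$ of order at most $n$ do not depend on $x$. Its common mean is denoted by $\bar\theta(\pi)$, and $\pi$ is *balanced* if $\bar\theta(\pi)=0$. The *matching order* $m$ is the supremum of the $n$ for which a balanced $n$-matched kernel exists, with $m=0$ if there is none.

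By polynomial interpolation, a $|\mathsf Z|$-matched kernel has identical laws $\mu_x$, and so is $\infty$-matched. Thus $m$ is determined by finitely many linear programs.

We recall some facts about orthogonal polynomials [15]. Suppose that $\mu_x$ has $d$ atoms. In its basis of orthonormal polynomials, multiplication by the variable is a symmetric tridiagonal matrix, with diagonal $\alpha_0(x),\dots,\alpha_{d-1}(x)$ and positive off-diagonal entries $b_1(x),\dots,b_{d-1}(x)$. For $j\ge d$, set $b_j(x)=0$ and let $\alpha_j(x)$ be the smallest atom. This defines the *Jacobi matrix* $J_x$ on $\ell^2$, with basis $e_0,e_1,\dots$. Its spectrum is the support of $\mu_x$, and its spectral measure at $e_0$ is $\mu_x$.

Let $k\ge1$ and let $\pi$ be $2k$-matched. Then $\alpha_0,\dots,\alpha_{k-1}$ and $b_1,\dots,b_k$ do not depend on $x$. They are functions of the first $2k$ moments when there are more than $k$ atoms, and otherwise those moments determine the whole law. For $p\in\mathcal P(\mathsf X)$, define
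$$
\Phi_k(p,\pi)=\Big(\frac{b_1\cdots b_k}{k!}\Big)^2\Big[\operatorname{Var}_p\alpha_k(x)+\operatorname{Var}_pb_{k+1}(x)\Big].\tag{2.2}
$$
The variance of a vector-valued function will mean its mean squared distance from its mean.

**Lemma 2.3.** *Let $\pi$ be $2k$-matched and put $\bar J=\sum_xp(x)J_x$.*

*(i) We have $(J_x-\bar J)\bar J^je_0=0$ for $j<k$, and*
$$\sum_xp(x)\|(J_x-\bar J)\bar J^ke_0\|^2=\operatorname{Var}_p(J_x^{k+1}e_0)=k!^2\,\Phi_k(p,\pi).$$

*(ii) Let $u_0,\dots,u_k$ and $u_{k+1}(x)$, $x\in\mathsf X$, be vectors such that, for each $x$, the Gram matrix of $u_0,\dots,u_k,u_{k+1}(x)$ is $\big(\int s^{j+l}d\mu_x\big)_{j,l}$. Then $\operatorname{Var}_pu_{k+1}\ge k!^2\,\Phi_k(p,\pi)$.*

*(iii) The function $\Phi_k$ is jointly continuous, and it is convex in $\pi$.*

*Proof.* Write $R_j=b_1\cdots b_j$.

(i) The matrix $J_x-\bar J$ annihilates $e_0,\dots,e_{k-1}$, and $J_x^ke_0=\bar J^ke_0$ equals $R_ke_k$ plus a combination of these vectors. Moreover, $J_xe_k=b_ke_{k-1}+\alpha_k(x)e_k+b_{k+1}(x)e_{k+1}$. The claims follow.

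(ii) We may assume $R_k>0$. For each $x$, the given vectors have the same Gram matrix as $J_x^je_0$, $0\le j\le k+1$. Apply the Gram–Schmidt process to $u_0,\dots,u_k$. The coordinate of $u_{k+1}(x)$ along the last resulting vector is $R_k(\alpha_0+\dots+\alpha_{k-1}+\alpha_k(x))$. Its component orthogonal to $u_0,\dots,u_k$ has norm $R_kb_{k+1}(x)$. Variances add over orthogonal components, and the variance of a vector is at least that of its norm.

(iii) The number $R_j$ is the least $L^2(\mu_x)$-norm of a monic polynomial of degree $j$ with roots in $[-1,1]$, so it is continuous in $\pi$. Where $R_k>0$, both $b_{k+1}=R_{k+1}/R_k$ and the $k$th orthonormal polynomial are continuous, and hence so is $\alpha_k$. Where $R_k=0$, continuity follows from $\Phi_k\le2R_k^2$. For convexity, take weighted direct sums of the vectors $J_x^je_0$ of two kernels and apply (i) and (ii). ∎

### 2.4. The Limiting Deterministic MDPs

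Define
$$
\omega_k=\inf_{q,\,g}\int_{\mathbb R}\big(|g'(s)|^2+q(s)^2|g(s)|^2\big)\,ds,\tag{2.3}
$$
where $q$ is a real monic polynomial of degree $k$ and $g$ is a Schwartz function with $\|g\|_2=1$. Then $\omega_0=\omega_1=1$. By dilation, replacing $q^2$ by $\gamma q^2$, with $\gamma\ge0$, changes the infimum to $\omega_k\gamma^{1/(k+1)}$.

Each $\omega_k$ is positive. If the integral is at most $1$, then $\|g\|_\infty^2\le\|g\|_2\|g'\|_2\le1$. Since $|q|\ge(4k)^{-k}$ outside a set of length $1/2$, the integral is at least $(4k)^{-2k}/2$.

For $1\le k\le\infty$, let $\Pi_k(\nu)$ be the set of families $\boldsymbol\pi=(\pi_z)_{z\in\operatorname{supp}\nu}$ of $2k$-matched kernels with $\sum_z\nu(z)\bar\theta(\pi_z)=0$. The average $\sum_z\nu(z)\pi_z$ of such a family is balanced and $2k$-matched. Hence $\Pi_k(\nu)$ is nonempty exactly when $m\ge2k$. Put
$$
P(\nu,\boldsymbol\pi)(x,a)=\sum_z\nu(z)\,p(x|z,\nu)\,\pi_z(a|x),
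$$
$$
\Psi_k(\nu,\boldsymbol\pi)=\omega_k\Big(\sum_z\nu(z)\,\Phi_k(p_{z,\nu},\pi_z)\Big)^{1/(k+1)},\qquad\Psi_\infty=0 .
$$
For $m\ge2k$ and $\lambda\ge0$, consider the Bellman equation
$$
V(\nu)=\min_{\boldsymbol\pi\in\Pi_k(\nu)}\Big[c\big(P(\nu,\boldsymbol\pi)\big)+\lambda\Psi_k(\nu,\boldsymbol\pi)+\beta V\big(P(\nu,\boldsymbol\pi)\big)\Big].\tag{2.4}
$$

In the variables $\nu(z)\pi_z(a|x)$, the set $\Pi_k(\nu)$ is a nonempty polytope with a fixed constraint matrix and a right-hand side linear in $\nu$. By Hoffman's error bound [16], it is Lipschitz in $\nu$ for the Hausdorff distance. The functions $P$ and $\Psi_k$ are continuous in these variables by Lemma 2.3(iii). Therefore the right-hand side of (2.4) defines a $\beta$-contraction on $C(\mathcal P(\mathsf Z))$. We denote its fixed point by $V_{k,\lambda}$.

## 3. An Uncertainty Inequality and the One-Stage Problem

For self-adjoint operators $A_x$, write $\operatorname{Var}_p(A_x)=\sum_xp(x)A_x^2-\big(\sum_xp(x)A_x\big)^2$. The next result bounds the mean square of a sum from below by the input dependence of the *powers* of its terms. It is proved in the appendix.

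**Theorem 3.1.** *For each $k\ge0$ there is a sequence $\varepsilon_N\to0$, depending only on $k$, with the following property. Let $p_1,\dots,p_N\in\mathcal P(\mathsf X)$, and let $A_{i,x}$ be self-adjoint contractions on arbitrary Hilbert spaces $\mathcal H_i$. On $\bigotimes_i\mathcal H_i$ define*
$$
H=\sum_{\mathbf x}\prod_ip_i(x^i)\Big(\sum_iA_{i,x^i}\Big)^2,\qquad
\Gamma_k=\frac1{N\,k!^2}\sum_i\operatorname{Var}_{p_i}\big(A_{i,x}^{k+1}\big).
$$
*Then*
$$
H\ \ge\ N^{1/(k+1)}\big(\omega_k\,\Gamma_k^{1/(k+1)}-\varepsilon_N\big).\tag{3.1}
$$

We now consider a single stage. Let $N\to\infty$ through any infinite set of integers, and fix previous profiles $\mathbf z^N$ with $\nu^N=\nu[\mathbf z^N]\to\nu$. We call the $i$th entry $z^i$ the *type* of agent $i$. Given a rule for each $N$, let $\mathcal E_N=\mathbb ES^2$ and let $\hat\nu^N$ be the new empirical measure.

**Proposition 3.2.** *Let $k\ge1$, and consider quantum rules with $\mathcal E_N=o(N^{1/k})$. Then $m\ge2k$. Moreover, there are a subsequence and a random $\boldsymbol\pi\in\Pi_k(\nu)$ such that, along the subsequence, $\hat\nu^N\to P(\nu,\boldsymbol\pi)$ in distribution and*
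$$
\liminf_N N^{-1/(k+1)}\mathcal E_N\ \ge\ \mathbb E\,\Psi_k(\nu,\boldsymbol\pi).
$$

*Proof.* Take the measurements projective. Put $A_{i,x}=\sum_a\theta(x,a)M^i_{a|x}$ and $p_i=p_{z^i,\nu^N}$, so that $\mathcal E_N=\langle\psi,H\psi\rangle$. For $0\le j,l\le k+1$, consider the averages
$$
Q_z(x,a)=\frac1N\sum_{i:\,z^i=z}M^i_{a|x},\qquad
G_z(x,j;y,l)=\frac1N\sum_{i:\,z^i=z}A_{i,x}^jA_{i,y}^l .
$$
This finite family of contractions is closed under adjoints, and all its commutators have norm at most $2/N$. Viewed as sequences in $N$, modulo sequences tending to zero in norm, they generate a commutative unital $C^*$-algebra. This device is standard in mean-field theory [17].

Pass to a subsequence along which the expectation in $\psi$ of every polynomial in these operators converges. The limit is a state on that algebra, and hence a probability measure on its spectrum. The averages thus become bounded random variables, for which we keep the same names. Linear identities and operator inequalities pass to the limit.

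Consequently, for $z\in\operatorname{supp}\nu$ we have $Q_z(x,a)=\nu(z)\pi_z(a|x)$ for a random kernel $\pi_z$. The matrix $G_z/\nu(z)$ is positive semidefinite, so it is the Gram matrix of some vectors $u_{z,j}(x)$. The vector $u_{z,0}(x)$ does not depend on $x$, and
$$
\langle u_{z,j}(x),u_{z,l}(x)\rangle=\sum_a\pi_z(a|x)\,\theta(x,a)^{j+l}.\tag{3.2}
$$
For $j\le k$, the operator $\Gamma_j$ becomes the random variable
$$
\Gamma_j=j!^{-2}\sum_z\nu(z)\operatorname{Var}_{p_{z,\nu}}u_{z,j+1}.
$$
Theorem 3.1 and polynomial approximation of the root give
$$
\liminf_NN^{-1/(j+1)}\mathcal E_N\ge\omega_j\,\mathbb E\,\Gamma_j^{1/(j+1)},\qquad0\le j\le k.\tag{3.3}
$$
For $j<k$ the left-hand side is zero. Since $\omega_j>0$ and $p>0$, the vectors $u_{z,0},\dots,u_{z,k}$ almost surely do not depend on $x$. By (3.2), each $\pi_z$ is $2k$-matched. For $j=k$, inequality (3.3) and Lemma 2.3(ii) give the stated lower bound.

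A mixed moment of $\hat\nu^N$ is an average over tuples of agents, and tuples with a repeated agent contribute $O(1/N)$. It therefore agrees, up to $O(1/N)$, with the same moment of the operators $\sum_zp(x|z,\nu^N)Q_z(x,a)$. Hence $\hat\nu^N\to P(\nu,\boldsymbol\pi)$ in distribution. Finally, $\int\theta\,d\hat\nu^N=S/N\to0$ in mean square, so $\sum_z\nu(z)\bar\theta(\pi_z)=0$ almost surely. Thus $\boldsymbol\pi\in\Pi_k(\nu)$, which implies $m\ge2k$. ∎

This bound is attained. Each agent measures the Jacobi matrix belonging to its current state, and the shared state is a slightly perturbed product state, filtered so that the total is small. The details are in the appendix.

**Proposition 3.3.** *Let $k\ge1$, $m\ge2k$, and $\boldsymbol\pi\in\Pi_k(\nu)$. There are quantum rules with $\dim\mathcal H_i\le|\mathsf A|$ such that $\hat\nu^N\to P(\nu,\boldsymbol\pi)$ in probability and*
$$
\limsup_NN^{-1/(k+1)}\mathcal E_N\ \le\ \Psi_k(\nu,\boldsymbol\pi).
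$$

Example 4.4 has $\Psi_k>0$. It follows that $\omega_k$ cannot be increased in (3.1) for $k\ge1$, since the proof of Proposition 3.2 would then contradict Proposition 3.3. For $k=0$, centered scalars give equality $H=N\Gamma_0$.

## 4. Limit Theorems and Comparison with Classical Policies

**Theorem 4.1.** *Consider the model of Section 2.1. Let $k\ge1$, and suppose that*
$$
\lambda_NN^{1/k}\to\infty,\qquad\lambda_NN^{1/(k+1)}\to\lambda\in[0,\infty).
$$

*(a) If $m\ge2k$, then $\max_{\mathbf z}\big|V^{\rm q}_N(\mathbf z)-V_{k,\lambda}(\nu[\mathbf z])\big|\to0$.*

*(b) If $m<2k$, there is $\delta>0$ such that $\mathbb ES^2\ge\delta N^{1/k}$ for all large $N$, all profiles, and all quantum rules. In particular, $\min_{\mathbf z}V_N^{\rm q}(\mathbf z)\to\infty$.*

The weight $\lambda_N=N^{-\kappa}$, $0<\kappa<1$, is covered by the unique $k$ with $\frac1{k+1}\le\kappa<\frac1k$. Here $\lambda=1$ if $\kappa=\frac1{k+1}$, and $\lambda=0$ otherwise.

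*Proof.* If (b) failed, there would be a sequence of profiles and rules with $\mathcal E_N=o(N^{1/k})$ and convergent $\nu^N$. This contradicts Proposition 3.2.

For (a), write $V=V_{k,\lambda}$ and $\tilde V(\mathbf z)=V(\nu[\mathbf z])$. Take any profiles with $\nu^N\to\nu$. Applying Proposition 3.3 to a minimizer in (2.4) gives
$$\limsup_N\mathrm L_N\tilde V(\mathbf z^N)\le V(\nu).$$

Next, choose rules that attain $\mathrm L_N\tilde V(\mathbf z^N)$ within $1/N$. For them $\lambda_N\mathcal E_N$ is bounded, so $\mathcal E_N=o(N^{1/k})$. Apply Proposition 3.2 along a subsequence that realizes the lower limit. This gives
$$
\liminf_N\mathrm L_N\tilde V(\mathbf z^N)\ge\mathbb E\big[(c+\beta V)(P(\nu,\boldsymbol\pi))+\lambda\Psi_k(\nu,\boldsymbol\pi)\big]\ge V(\nu).
$$
By compactness of $\mathcal P(\mathsf Z)$ and continuity of $V$, we obtain $\|\mathrm L_N\tilde V-\tilde V\|_\infty\to0$. The contraction property now yields
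$$\|V_N^{\rm q}-\tilde V\|_\infty\le(1-\beta)^{-1}\|\mathrm L_N\tilde V-\tilde V\|_\infty\to0.\qquad∎$$

Classical agents cannot exploit finitely many matched moments. They have to match the entire law.

**Theorem 4.2.** *Consider the model of Section 2.1, with $\lambda_N\to0$ and $N\lambda_N\to\infty$.*

*(a) If $m=\infty$, then $\max_{\mathbf z}\big|V^{\rm c}_N(\mathbf z)-V_{\infty,0}(\nu[\mathbf z])\big|\to0$.*

*(b) If $m<\infty$, there is $\delta>0$ such that $\mathbb ES^2\ge\delta N$ for all large $N$, all profiles, and all classical rules. In particular, $\min_{\mathbf z}V_N^{\rm c}(\mathbf z)\to\infty$.*

*Proof.* By linearity it suffices to consider deterministic rules. Call $f:\mathsf X\to\mathsf A$ *flat* if $\theta(x,f(x))$ does not depend on $x$. Since $p$ is bounded below, each agent whose map is not flat adds at least a fixed positive amount to $\operatorname{Var}S$. Thus $\mathcal E_N=o(N)$ forces all but $o(N)$ maps to be flat.

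Let $\pi^N_z(a|x)$ be the fraction of agents of type $z$ with $f_i(x)=a$. If $\mathcal E_N=o(N)$, then $\mathbb ES/N\to0$, and every limit point $\boldsymbol\pi$ belongs to $\Pi_\infty(\nu)$. Along the corresponding subsequence, $\hat\nu^N\to P(\nu,\boldsymbol\pi)$ by the law of large numbers.

Conversely, an $\infty$-matched kernel $\pi$ is a mixture of flat maps. To see this, draw $s$ from the common law, and then draw each $f(x)$ from $\pi(\cdot|x)$ conditioned on $\theta(x,\cdot)=s$. Given $\boldsymbol\pi\in\Pi_\infty(\nu)$, approximate it by elements of $\Pi_\infty(\nu^N)$. Assign flat maps to the agents of each type in the resulting proportions, rounding the counts. Then $|S|$ is bounded by a constant depending only on $|\mathsf X|$ and $|\mathsf A|$, and $\hat\nu^N\to P(\nu,\boldsymbol\pi)$.

These two facts replace Propositions 3.2 and 3.3 in the proof of Theorem 4.1. ∎

Let $U_N^{\rm q}(\mathbf z)$ and $U_N^{\rm c}(\mathbf z)$ be the infima of the pure imbalance $\mathbb E\sum_t\beta^tS_t^2$ over the two classes of policies.

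**Corollary 4.3.** *In the model of Section 2.1, the following hold uniformly in $\mathbf z$.*

*(a) If $m=1$, then $U_N^{\rm q}$ and $U_N^{\rm c}$ are both of order $N$.*

*(b) If $2\le m<\infty$ and $k=\lfloor m/2\rfloor$, then $U_N^{\rm c}$ is of order $N$, whereas*
$$
U_N^{\rm q}(\mathbf z)=\big(V(\nu[\mathbf z])+o(1)\big)\,N^{1/(k+1)} .
$$
*Here $V$ is the solution of (2.4) with $c=0$ and $\lambda=1$, and it is strictly positive. If $p(\cdot|z,\nu)=p$ does not depend on $(z,\nu)$, then*
$$V=\frac{\omega_k}{1-\beta}\Big(\min_\pi\Phi_k(p,\pi)\Big)^{1/(k+1)},$$
*where the minimum is over balanced $2k$-matched kernels.*

*(c) If $m=\infty$, then both are bounded.*

*Proof.* If $m\ge1$, independent use of a balanced kernel gives $\mathbb ES^2\le N$. The lower bounds of order $N$ follow from Theorem 4.1(b) with $k=1$ and from Theorem 4.2(b).

The asymptotic formula in (b) is Theorem 4.1(a) with $c=0$ and $\lambda_N=N^{-1/(k+1)}$. Since $m<2k+2$, Theorem 4.1(b) with $k+1$ in place of $k$ shows that $V>0$. The formula for constant $p$ follows from convexity of $\Phi_k$. Part (c) follows from the flat maps constructed in the proof of Theorem 4.2. ∎

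**Example 4.4.** Let $k\ge1$, $\mathsf X=\{0,1\}$, $\mathsf A=\{0,\dots,k\}$, $p\equiv\frac12$, and $\theta(x,a)=2a+x-k-\frac12$.

For a $2k$-matched kernel, $\mu_0-\mu_1$ is a signed measure on $2k+2$ equally spaced points that annihilates all polynomials of degree at most $2k$. It is therefore a multiple of the $(2k+1)$st finite difference. So there is exactly one $2k$-matched kernel,
$$\pi(a|x)=4^{-k}\binom{2k+1}{2a+x},$$
and it is not $(2k+1)$-matched.

The law $\frac12(\mu_0+\mu_1)$ is a centered binomial law with $2k+1$ trials. Hence $\pi$ is balanced and $m=2k$. The Krawtchouk recurrence gives $\alpha_j=0$ for $j<k$ and $b_j^2=j(2k+2-j)/4$ for $j\le k$. Each $\mu_x$ has $k+1$ atoms, so $b_{k+1}(x)=0$. Taking the trace of the leading block of $J_x$ gives $\alpha_k(x)=(k+1)(x-\frac12)$. Therefore
$$
\Phi_k=\binom{2k+1}{k}\frac{(k+1)^2}{4^{k+1}},
$$
which proves (1.1). Under a deterministic rule, the two possible contributions of an agent differ by an odd integer. Hence $\mathbb ES^2\ge N/4$ classically, with equality for the contributions $\pm\frac12$.

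Now add an idle action with $\theta=0$, let $c(\nu)$ be the fraction of idle agents, and take $\lambda_N=N^{-\kappa}$. There are $2k+3$ possible contributions, so a $(2k+2)$-matched kernel has $\mu_0=\mu_1$ and is always idle. The classical value thus tends to $1/(1-\beta)$ for every $0<\kappa<1$. The quantum value has the same limit for $0<\kappa<\frac1{k+1}$, and it tends to $0$ for $\frac1{k+1}<\kappa<1$.

## 5. Concluding Remarks

In the model considered here, a classical population reduces its mean-square imbalance below order $N$ only by making nearly every contribution independent of the agent's private state. An entangled population needs this independence only for finitely many moments. Matching $2k$ moments permits order $N^{1/(k+1)}$, and the next two Jacobi coefficients determine the leading constant.

### 5.1. Future Research Directions

We have not treated several resources, for which the averaged observables need not commute. We have also excluded kernels with zero entries, where the agents could steer toward states in which more moments can be matched. Our rules assume noiseless states and measurements. Quantum plants whose channels depend on the mean field, as proposed in [1], lie outside the present model.

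## 6. Appendix

We use the following notation in both proofs. Put $\Delta=N^{1/(2k+2)}$ and
$$
\bar A_i=\sum_xp_i(x)A_{i,x},\qquad F=\sum_i\bar A_i,\qquad
B_iv=\big(\sqrt{p_i(x)}\,(A_{i,x}-\bar A_i)v\big)_{x\in\mathsf X}.
$$
Then $B_i^*B_i=\operatorname{Var}_{p_i}(A_{i,x})$ and $\|B_i\|\le1$. Expanding the square gives
$$
H=F^2+\sum_iB_i^*B_i.\tag{6.1}
$$

### 6.1. Proof of Theorem 3.1

For $k=0$, the claim follows from (6.1). Let $k\ge1$. Write $\Gamma=\Gamma_k$ and $\varphi(\gamma)=\omega_k\gamma^{1/(k+1)}$, and note that $0\le\Gamma\le1$. Suppose that the theorem fails. Then there are $\delta>0$ and instances with $N\to\infty$ such that
$$
\inf\operatorname{spec}\big(\Delta^{-2}H-\varphi(\Gamma)\big)\le-\delta.\tag{6.2}
$$

**Step 1: decoupling the agents.** Fix $\tau>1$, and let $w$ be a Brownian motion with $\mathbb Ew_s^2=2s$. Put $B_i(s)=B_ie^{\mathrm iw_s\bar A_i/\Delta}$, and define contractions $W_i(s)$ on $\mathcal H_i$ by
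$$
W_i'(s)=-\Delta^{-2}B_i(s)^*B_i(s)\,W_i(s),\qquad W_i(0)=I.
$$
With $W=\bigotimes_iW_i(\tau)$, we have
$$
e^{-\tau H/\Delta^2}=\mathbb E\big[e^{\mathrm iw_\tau F/\Delta}\,W\big].\tag{6.3}
$$
Indeed, let $D=\sum_iB_i^*B_i$. Then $\bigotimes_iW_i(s)$ has generator $-\Delta^{-2}e^{-\mathrm iw_sF/\Delta}De^{\mathrm iw_sF/\Delta}$. Expand it in its norm-convergent Dyson series, and use independence of increments together with $\mathbb Ee^{\mathrm iw_sF/\Delta}=e^{-sF^2/\Delta^2}$. The result is the Dyson series of $e^{-\tau(F^2+D)/\Delta^2}$.

**Step 2: one agent along one path.** Fix a nonconstant continuous path $w$ on $[0,\tau]$. In this step, implicit constants depend only on $w$, $\tau$, and $k$.

The functions $1,w,\dots,w^k$ are linearly independent in $L^2[0,\tau]$. Let $d_j>0$ be the distance from $w^j$ to the span of the others. In particular,
$$
h:=d_k^2=\min_{q}\int_0^\tau q(w_s)^2\,ds,
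$$
where the minimum is over real monic polynomials of degree $k$.

Fix an agent and drop its index. For a unit vector $v$, put $y^2=\int_0^\tau\|B(s)W(s)v\|^2ds$. The differential equation gives
$$
1-\|W(\tau)v\|^2=2\Delta^{-2}y^2,\qquad\|W(s)v-v\|\le\Delta^{-2}\sqrt\tau\,y.\tag{6.4}
$$
Hence the $L^2[0,\tau]$-norm of $s\mapsto B(s)v$ is at most $(1+\tau\Delta^{-2})y$. By Taylor's formula,
$$
B(s)v=\sum_{j=0}^k\frac{(\mathrm iw_s)^j}{j!\,\Delta^j}\,B\bar A^jv+O(\Delta^{-k-1}).
$$
For any vectors $\xi_l$, we have $\|\sum_lw^l\xi_l\|_{L^2}\ge d_j\|\xi_j\|$. Therefore
$$
\|B\bar A^jv\|\le\frac{j!\,\Delta^j}{d_j}\Big((1+\tau\Delta^{-2})y+O(\Delta^{-k-1})\Big),\qquad0\le j\le k.\tag{6.5}
$$

Put $K=k!^{-2}\operatorname{Var}_p(A_x^{k+1})$. The telescoping identity
$$A_x^{k+1}-\bar A^{k+1}=\sum_{j=0}^kA_x^{k-j}(A_x-\bar A)\bar A^j$$
shows that $k!\,\langle v,Kv\rangle^{1/2}\le\sum_{j\le k}\|B\bar A^jv\|$. With (6.5), this yields
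$$
\big(h\langle v,Kv\rangle\big)^{1/2}\le\big(1+O(\Delta^{-1})\big)\Delta^ky+O(\Delta^{-1}).
$$
The left-hand side is at most $\sqrt h$, so $\Delta^{2k}y^2\ge h\langle v,Kv\rangle-C/\Delta$ for a constant $C$. Since $\Delta^{2k+2}=N$, equation (6.4) gives
$$
W_i(\tau)^*W_i(\tau)\le I-\frac2N\Big(hK_i-\frac C\Delta\Big)\le\exp\Big(-\frac2N\Big(hK_i-\frac C\Delta\Big)\Big).
$$
Tensor products preserve inequalities between positive operators, and $\Gamma=N^{-1}\sum_iK_i$. Thus
$$
W^*W\le e^{2C/\Delta}\,e^{-2h\Gamma}.\tag{6.6}
$$

**Step 3: reduction to a scalar estimate.** Segal's inequality states that $\|e^{X+Y}\|\le\|e^Xe^Y\|$ for bounded self-adjoint $X$ and $Y$ [18, Theorem X.57]. Together with (6.2) and (6.3), it gives
$$
e^{\tau\delta}\le\big\|e^{-\tau H/\Delta^2}e^{\tau\varphi(\Gamma)}\big\|\le\mathbb E\big\|We^{\tau\varphi(\Gamma)}\big\|.
$$
The integrand is at most $e^{\tau\omega_k}$. Let $N\to\infty$, and use (6.6) and the reverse Fatou lemma. We obtain
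$$
e^{\tau\delta}\le\mathbb E\sup_{0\le\gamma\le1}e^{\tau\varphi(\gamma)-\gamma h}\qquad\text{for every }\tau>1.\tag{6.7}
$$

**Step 4: the scalar estimate.** We claim that there is $C_k$ such that, for all large $\tau$,
$$
\mathbb Ee^{-\gamma h}\le\tau^{C_k}e^{-\tau\varphi(\gamma)},\qquad0\le\gamma\le1.\tag{6.8}
$$
The event $\max_{s\le\tau}|w_s|>\tau^2$ has probability at most $4e^{-\tau^3/4}$, which is negligible in (6.8). Consider its complement. The polynomial attaining $h$ is an orthogonal polynomial of the occupation measure of $w$, so its roots are real and lie in $[-\tau^2,\tau^2]$. Round the roots to a grid of mesh $\tau^{-4k}$ in this interval. This changes $q^2$ on the interval by $O(\tau^{-2})$, and hence changes the integral by at most $1$ for large $\tau$.

There are only polynomially many such grid polynomials. For each of them, discard the time interval $[0,1]$ and apply the Feynman–Kac formula [19]. If $g_1$ is the density of $w_1$, then
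$$
\mathbb E\Big[e^{-\gamma\int_0^\tau q(w_s)^2ds}\,\mathbf 1_{\{|w_\tau|\le\tau^2\}}\Big]
\le\Big\langle g_1,\,e^{-(\tau-1)(-d^2/ds^2+\gamma q^2)}\mathbf 1_{[-\tau^2,\tau^2]}\Big\rangle
\le\sqrt2\,\tau\,\|g_1\|_2\,e^{-(\tau-1)\varphi(\gamma)}.
$$
The last inequality uses (2.3). Summing over the grid proves (6.8).

Finally, choose $0=\gamma_0<\dots<\gamma_n=1$ with $\varphi(\gamma_{l+1})-\varphi(\gamma_l)\le\delta/2$. The supremum in (6.7) is at most $e^{\tau\delta/2}\sum_{l<n}e^{\tau\varphi(\gamma_l)-\gamma_lh}$. Thus $e^{\tau\delta/2}\le n\tau^{C_k}$ for all large $\tau$, a contradiction. ∎

### 6.2. Proof of Proposition 3.3

**Step 1: reductions.** Suppose first that every balanced $2k$-matched kernel has zero variance. Then $\sum_z\nu(z)\pi_z$, and hence each $\pi_z$, is supported on $\{\theta=0\}$. Let the agents randomize independently, using any such kernel for types outside $\operatorname{supp}\nu$. This gives $S=0$ and proves the claim.

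Otherwise, mix each $\pi_z$ with a small multiple of a balanced $2k$-matched kernel of positive variance. By continuity of $P$ and $\Psi_k$ and a diagonal argument, we may assume that the $\nu$-average $\sigma^2$ of the variances of the $\pi_z$ is positive. For the same reason, it suffices to prove the bound up to an arbitrary $\delta>0$.

By the continuity of $\Pi_k$ shown in Section 2.4, choose $\boldsymbol\pi^N\in\Pi_k(\nu^N)$ with $\nu^N(z)\pi^N_z\to\nu(z)\pi_z$. Put $p_i=p_{z^i,\nu^N}$ and $\Phi^i=\Phi_k(p_i,\pi^N_{z^i})$. Then
$$\frac1N\sum_i\Phi^i\to\Phi:=\sum_z\nu(z)\Phi_k(p_{z,\nu},\pi_z).$$

**Step 2: the measurements.** Let $A_{i,x}$ be the Jacobi matrix $J_x$ of $\pi^N_{z^i}$, restricted to the invariant subspace spanned by $e_0,\dots,e_{|\mathsf A|-1}$. On observing $x$, agent $i$ measures $A_{i,x}$ and obtains a value $s$. It then draws its action from $\pi^N_{z^i}(\cdot|x)$ conditioned on $\theta(x,\cdot)=s$. By (6.1), for any shared state $\psi$,
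$$
\mathcal E_N=\|F\psi\|^2+\sum_i\|B_i\psi\|^2.\tag{6.9}
$$
By Lemma 2.3(i),
$$
B_i\bar A_i^je_0=0\quad(j<k),\qquad\|B_i\bar A_i^ke_0\|^2=k!^2\,\Phi^i.\tag{6.10}
$$

**Step 3: the shared state.** Apply the Fourier transform to (2.3), and use the density of $C_c^\infty$ in the Schwartz space. We obtain a real monic $q$ of degree $k$ and $G\in C_c^\infty(\mathbb R)$ with $\|G\|_2=1$ such that $\tilde G=q(-\mathrm i\,d/du)G$ satisfies
$$
\int u^2|G(u)|^2du+\Phi\int|\tilde G(u)|^2du\le\omega_k\Phi^{1/(k+1)}+\delta.\tag{6.11}
$$
By translation invariance in (2.3), we may choose $q$ with no term of degree $k-1$. Define $r(\xi)=\sum_{l=0}^kr_l\xi^l$ through the identity
$$
\frac{\mathrm i^k}{k!}\,q\Big(-\mathrm i\frac d{du}\Big)=\sum_{l=0}^k\frac{r_l}{(k-l)!}\,\frac{d^{k-l}}{du^{k-l}}.\tag{6.12}
$$
Then $r_0=1$ and $r_1=0$.

For real $\eta$, let $v_i$ be the normalization of $e^{\eta\bar A_i}r(\bar A_i/\Delta)e_0$. In the product state $\bigotimes_iv_i$, the $\bar A_i$ are independent random variables with values in $[-1,1]$.

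In the state $e_0^{\otimes N}$, their sum $F$ has mean zero and variance $(\sigma^2+o(1))N$, because $\bar A_ie_0=A_{i,x}e_0$. Since $r_1=0$, the mean of $F$ in $\bigotimes_iv_i$ is $O(N\Delta^{-2})$ at $\eta=0$. The derivative of this mean in $\eta$ is twice the variance, which is at least a positive multiple of $N$ for $|\eta|\le1$. We can therefore choose $\eta=O(\Delta^{-2})$ so that the mean is zero. The variance is then $s_N^2=(\sigma^2+o(1))N$, and $v_i=e_0+O(\Delta^{-2})$.

By the Berry–Esseen theorem [20, Section XVI.5], the distribution function of $F/s_N$ is uniformly within $O(1/s_N)$ of the standard normal one. Put $\rho_N=\Delta/(\sqrt{2\pi}\,s_N)$. Since $\Delta\to\infty$ and $\Delta/s_N\to0$, integration by parts gives, in the product state,
$$
\mathbb Ef(F/\Delta)=\rho_N\Big(\int f(u)\,du+o(1)\Big),\qquad f\in C_c^1(\mathbb R).\tag{6.13}
$$
In particular, $\mathbb P(|F|\le R\Delta)=O(\rho_N)$ for each fixed $R$. Removing one or two summands changes $F$ by at most $2$. So both statements remain true after such a removal, uniformly in the removed indices.

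Let $\psi$ be the normalization of
$$
\chi=G(F/\Delta)\bigotimes_iv_i .
$$
By (6.13), $\|\chi\|^2=\rho_N(1+o(1))$ and
$$
\|F\psi\|^2=\Delta^2\Big(\int u^2|G(u)|^2du+o(1)\Big).\tag{6.14}
$$

**Step 4: the local terms.** Expand $\xi\mapsto G(u+\xi)\,e^{\eta\Delta\xi}\,r(\xi)$ to order $k$ at $\xi=0$. Since $\eta\Delta=O(\Delta^{-1})$, identity (6.12) shows that the coefficient of $\xi^k$ is $\mathrm i^k\tilde G(u)/k!+O(\Delta^{-1})$. For $|\xi|\le\Delta^{-1}$, the remainder is $O(\Delta^{-k-1})$. Both errors are uniform in $u$ and vanish outside a fixed interval.

Put $F_i=F-\bar A_i$, and substitute the commuting operators $u=F_i/\Delta$ and $\xi=\bar A_i/\Delta$. By (6.10), $B_i$ annihilates the terms of degree less than $k$. Hence, in norm and uniformly in $i$,
$$
B_i\chi=\frac{\mathrm i^k}{k!\,\Delta^k}\,\big(B_i\bar A_i^ke_0\big)\otimes\Big(\tilde G(F_i/\Delta)\bigotimes_{j\ne i}v_j\Big)+O\big(\Delta^{-k-1}\rho_N^{1/2}\big).
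$$
Using (6.10) and (6.13), we get
$$\|B_i\psi\|^2=\Delta^{-2k}\Big(\Phi^i\int|\tilde G(u)|^2du+o(1)\Big).$$
Sum over $i$ and recall that $N\Delta^{-2k}=\Delta^2=N^{1/(k+1)}$. Equations (6.9), (6.11), and (6.14) then give
$$
\limsup_NN^{-1/(k+1)}\mathcal E_N\le\Psi_k(\nu,\boldsymbol\pi)+\delta .
$$

**Step 5: the empirical measure.** For $i\ne j$, replace $F$ by $F-\bar A_i-\bar A_j$ and replace $v_i,v_j$ by $e_0$ in the definition of $\chi$. This changes $\chi$ by $O(\Delta^{-1}\rho_N^{1/2})$. Thus the reduced state of any two agents is within $O(\Delta^{-1})$ of the pure state $e_0\otimes e_0$. In the state $e_0$, agent $i$ acts according to $\pi^N_{z^i}$. Hence the mean of $\hat\nu^N$ converges to $P(\nu,\boldsymbol\pi)$, and its variance tends to zero. ∎

## References

[1] N. Saldi, S. Sanjari, and S. Yüksel, *Quantum Markov decision processes: General theory, approximations, and classes of policies*, SIAM J. Control Optim., 63 (2025), pp. 1156–1183.

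[2] N. Saldi and S. Yüksel, *Geometry of information structures, strategic measures and associated stochastic control topologies*, Probab. Surv., 19 (2022).

[3] S. A. Deshpande and A. A. Kulkarni, *The quantum advantage in decentralized control*, arXiv:2207.12075.

[4] V. Anantharam, *Quantum advantage in decentralized control of POMDPs: A control-theoretic view of the Mermin-Peres square*, arXiv:2501.16690.

[5] F. Ferreira da Silva and S. Wehner, *Entanglement improves coordination in distributed systems*, arXiv:2602.04588.

[6] D. Ding and X. Xu, *Quantum telepathy: A quantum technology with near-term applications*, arXiv:2603.10883.

[7] N. Gast, B. Gaujal, and J.-Y. Le Boudec, *Mean field for Markov decision processes: From discrete to continuous optimization*, IEEE Trans. Automat. Control, 57 (2012).

[8] S. Sanjari, N. Saldi, and S. Yüksel, *Optimality of independently randomized symmetric policies for exchangeable stochastic teams with infinitely many decision makers*, Math. Oper. Res., 48 (2023).

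[9] J. Tura, R. Augusiak, A. B. Sainz, B. Lücke, C. Klempt, M. Lewenstein, and A. Acín, *Nonlocality in many-body quantum systems detected with two-body correlators*, Ann. Physics, 362 (2015); arXiv:1505.06740.

[10] J.-F. Chen, M. Hu, and J. Tura, *Optimizing and certifying multipartite permutationally invariant Bell inequalities*, arXiv:2607.08462.

[11] M. Fadel and J. Tura, *Bell correlations at finite temperature*, Quantum, 2 (2018); arXiv:1805.00449.

[12] L. K. Grover, *Quantum telecomputation*, arXiv:quant-ph/9704012.

[13] R. A. Wannamaker, S. P. Lipshitz, J. Vanderkooy, and J. N. Wright, *A theory of nonsubtractive dither*, IEEE Trans. Signal Process., 48 (2000).

[14] R. Montgomery, *Hearing the zero locus of a magnetic field*, Comm. Math. Phys., 168 (1995).

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[16] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952).

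[17] G. A. Raggio and R. F. Werner, *Quantum statistical mechanics of general mean field systems*, Helv. Phys. Acta, 62 (1989).

[18] M. Reed and B. Simon, *Methods of Modern Mathematical Physics II*, Academic Press, 1975.

[19] B. Simon, *Functional Integration and Quantum Physics*, Academic Press, 1979.

[20] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.
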